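# Flow Time in Non-Preemptive Stochastic Scheduling: LP-based Policies for Poisson Releases with Extra Speed or Machines

Claude

*Autonomous unpublished manuscript*

Jobs of $n$ classes are released by Poisson processes and must be processed without preemption on $m$ identical machines. Processing times are independent, with squared coefficients of variation at most $\Delta$, and the objective is the mean weighted flow time. We give a linear program of polynomial size which relaxes the performance space of all non-anticipative policies, including those that idle, and we turn each of its solutions into a policy. On $m$ machines of speed $1+\varepsilon$, where $0<\varepsilon\le1$, we come within a factor $100\,m4^m(1+\Delta)^2/\varepsilon^4$ of the optimum for unit speed. For fixed $m$, $\Delta$ and $\varepsilon$ this is a constant, whatever the load, the number of classes and the spread of the mean processing times. For arbitrary $m$ and $0<\eta\le1$, we come within a factor $1+\eta$ of the same optimum on $6m+O(\log((2+\Delta)/\eta))$ machines of unit speed, provided that the distributions can be sampled. Both guarantees hold class by class. In contrast, neither work conserving policies nor static routing have a bounded guarantee for any fixed speed and number of machines. A constant guarantee without extra resources is obtained only when the total load is bounded away from, and below, the capacity of one machine.

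Key Words and Phrases: Stochastic scheduling, Flow time, Multiclass M/G/m queue, Achievable region, LP-relaxation, Resource augmentation

## 1. INTRODUCTION

Möhring, Schulz, and Uetz [1999] obtained constant performance guarantees for stochastic parallel machine scheduling by relaxing the performance space to a polyhedron. Their objective, the weighted sum of completion times, says little about a system that receives jobs over a long period, because the release dates then dominate it. What matters in such a system is the *flow time*, the time from the release of a job to its completion.

In their Section 4.4, these authors compare their method with the achievable region approach to queues. They point out that release dates defeat the index rule which comes from the dual of the relaxation, while a primal solution still leads to a good policy. We show that the primal approach also works for flow times in the non-preemptive multiclass M/G/m queue, given some extra speed or machines. This requires a new relaxation and a different kind of policy.

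**The model.** There are $m$ identical machines and job classes $1,\dots,n$. Jobs of class $j$ are released by a Poisson process of rate $\lambda_j>0$ and have weight $w_j\ge0$. Their processing times are copies of a positive random variable $\boldsymbol p_j$ with
$$E[\boldsymbol p_j]=s_j,\qquad E[\boldsymbol p_j^2]\le(1+\Delta)s_j^2 .$$
All release processes and processing times are independent, and the system starts empty. We number the classes so that $s_1\le\dots\le s_n$, and put $s_0=0$ and $P=s_n/s_1$. The *load* of class $j$ is $\rho_j=\lambda_js_j$, and we assume that $\rho=\sum_j\rho_j<m$.

A *policy* learns the class of a job at its release and the processing time at its completion. It may not interrupt a job. It may know the distributions, randomize, and leave machines idle while jobs wait. The mean flow time of class $j$ under a policy $\Pi$ is
$$F_j^\Pi=\limsup_{H\to\infty}\frac1{\lambda_jH}\,E\big[\text{total flow time of the class } j \text{ jobs released in }[0,H]\big].$$
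The cost of $\Pi$ is $Z^\Pi=\sum_jw_j\lambda_jF_j^\Pi$, and $Z^{OPT}$ is the infimum over all policies on $m$ machines of unit speed. On a machine of speed $\sigma$, processing times are divided by $\sigma$.

The difficulty of the problem is blocking. A short job suffers when all machines hold long jobs, and the delay can be so large that a very rare event of this kind dominates the cost. A policy must therefore decide when a job may take one of the last free machines.

**Related work.** The guarantees of Möhring et al. [1999] have been sharpened by Jäger and Skutella [2018] and by von Aspern, Schulz, and Vairo [2026]. Guarantees independent of $\Delta$ are due, among others, to Im, Moseley, and Pruhs [2015] and, for Bernoulli jobs, to Hwang [2026]. All of these concern completion times.

For deterministic jobs with arbitrary release dates, non-preemptive flow time is hard to approximate within a polynomial factor [Kellerer et al. 1999; Leonardi and Raz 2007]. It is therefore usually studied with faster or additional machines [Kalyanasundaram and Pruhs 2000; Phillips et al. 2002]. Off-line algorithms of this type were given by Bansal et al. [2007] and by Im, Li, Moseley, and Torng [2015]. On-line algorithms use a number of machines that grows with $\log P$ [Phillips et al. 2002], or they reject jobs [Lucarelli et al. 2016].

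The closest results in queueing theory each avoid blocking in some way. Federgruen and Groenevelt [1988] describe the performance space of non-preemptive work conserving policies when all classes have the same distribution. Glazebrook and Niño-Mora [2001] and Scully, Grosof, and Harchol-Balter [2020] bound the optimality gap of index rules when preemption is allowed. Atar, Mandelbaum, and Reiman [2004] treat non-preemptive policies in a many-server limit. Schaack and Larson [1986] analyze rules that reserve machines, for a common exponential distribution. Harchol-Balter, Scheller-Wolf, and Young [2009] show that separating jobs by size and pooling them can each be unboundedly worse than the other. We know of no earlier efficient policy for the present model whose guarantee is independent of $n$ and $P$, even for two machines and a constant amount of extra resources.

**Results.** We derive valid inequalities that link the flow times to the probabilities that $r$ machines are blocked for a given length of time. From a solution of the resulting linear program we construct an *overflow policy*. It assigns each job to a machine at its release, looking only at the classes in process.

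Our two main results are the following.

- On $m$ machines of speed $1+\varepsilon$, the policy has cost at most $100\,m4^m(1+\Delta)^2\varepsilon^{-4}Z^{OPT}$ (Theorem 4.1). Of the distributions it needs only the means and $\Delta$.
- On $6m+\lceil\log_2(9(1+\Delta)/\sqrt\eta)\rceil$ machines of unit speed, a variant that samples from the distributions has cost at most $(1+\eta)Z^{OPT}$ (Theorem 4.2).

Here $\varepsilon,\eta\in(0,1]$. Both policies are computed in time polynomial in $m$ and the input size, and both statements hold for each class against any given policy. For fixed $m$ and $\Delta$, the linear program thus describes the performance space up to a constant factor and a slight change of speed.

Without extra resources we prove less. For fixed $m$ and $\Delta$, the guarantee is $O((1-\rho)^{-2})$ if $\rho<1$. If $\rho/m$ is bounded away from 1, it is polylogarithmic in $P$ for most scalings of the release rates.

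**Organization of the paper.** Section 2 sets up the framework, and Section 3 proves the valid inequalities. Section 4 defines overflow policies and derives the guarantees. It ends with examples on which the standard policies fail. Section 5 lists open problems, and the appendix gives a compact form of the linear program.

## 2. RELAXING THE PERFORMANCE SPACE

The *performance space* $\mathcal F$ is the set of finite vectors $F^\Pi=(F_1^\Pi,\dots,F_n^\Pi)$ of policies on $m$ machines of unit speed. It is not empty, since sending each job to a uniformly random machine gives $m$ stable M/G/1 queues.

Following Möhring et al. [1999], we look for a polyhedron whose projection contains $\mathcal F$. Its minimum cost $Z^{LP}$ is at most $Z^{OPT}$. Suppose that every point $F$ of the projection can be converted into a policy $\Pi$, possibly with extra resources, such that $F_j^\Pi\le\alpha F_j$ for all $j$. An optimum point then gives $Z^\Pi\le\alpha Z^{OPT}$. The input consists of $m$ and the rational numbers $\lambda_j,s_j,w_j,\Delta$.

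For a nonnegative process $Y$ we write
$$\langle Y\rangle_H=\frac1H\int_0^HE[Y(t)]\,dt .$$
In the analysis, the history at time $t$ includes the processing times of all jobs released so far, although the policy does not see them. We use the fact that Poisson arrivals see time averages [Wolff 1982; Brémaud 1981]. That is, if $Y$ is predictable with respect to this history, then
$$E\Big[\sum_a Y(a)\Big]=\lambda_jH\,\langle Y\rangle_H, \tag{1}$$
where $a$ runs over the release dates of class $j$ in $[0,H]$.

## 3. VALID INEQUALITIES FOR NON-PREEMPTIVE FLOW TIME

Fix $0<\delta\le1/8$ and a policy with finite flow times $F$. For $r=1,\dots,m$, let $R_r(t)$ be the $r$th largest remaining processing time at time $t$ among the jobs started strictly before $t$. Let it be $0$ if fewer than $r$ of these jobs are in process. Choose a sequence $H\to\infty$ along which all the limits
$$x_{rk}=\lim\big\langle\mathbf 1\{R_r>\delta s_k\}\big\rangle_H,\qquad y_{rk}=\lim\Big\langle\min\Big\{1,\frac{R_r}{\delta s_k}\Big\}\Big\rangle_H\qquad(k=1,\dots,n)$$
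exist. Thus $x_{rk}$ is the fraction of time during which $r$ machines are blocked on the time scale of class $k$, and $y_{rk}$ is a smoothed version of it. We abbreviate
$$X_{rk}=\sum_{q=r}^mx_{qk},\qquad X_{m+1,k}=0,\qquad y_{r0}=0 .$$

The first three groups of inequalities are
$$0\le x_{rk},y_{rk}\le1,\qquad x_{rk}\text{ is nonincreasing in } r \text{ and in } k,\qquad F_j\ge s_j, \tag{2}$$
$$s_ky_{rk}-s_{k-1}y_{r,k-1}\ \ge\ (s_k-s_{k-1})\,x_{rk}, \tag{3}$$
$$X_{1j}\ \ge\ (1-\delta)\sum_{i\ge j}\rho_i . \tag{4}$$
The essential group is
$$X_{r+h+1,\,j}+h\,y_{rk}\ \ge\ \sum_{i\in A}\rho_i\Big((1-\delta)\,y_{r,l_i}-\frac{(1+\Delta)F_i}{\delta s_{l_i}}\Big). \tag{5}$$
It is imposed for all $1\le r\le m$ and $0\le h\le m-r$, all classes $j$ and $k$, all sets $A\subseteq\{j,\dots,n\}$, and all choices of classes $l_i\ge k$ for $i\in A$.

Inequalities (5) have a simple meaning. A job that finds $r$ machines blocked either waits, which is paid for by $F_i$, or runs on a further machine. The next $h$ machines can take only $h$ units of such load, and the remainder blocks still more machines.

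**THEOREM 3.1.** *For every policy on $m$ machines of unit speed with finite flow times $F$, the triple $(F,x,y)$ satisfies (2)–(5).*

PROOF. Inequalities (2) are immediate. Inequalities (3) follow by averaging
$$\min\{s_k,R_r/\delta\}-\min\{s_{k-1},R_r/\delta\}\ \ge\ (s_k-s_{k-1})\,\mathbf 1\{R_r>\delta s_k\}.$$

We prove (4) and (5) together, admitting $r=0$ with $R_0=\infty$. Fix $r,h,j,A$ and numbers $d_i\ge d>0$ for $i\in A$, and let $\theta=\delta s_j$. Consider a job $e$ of a class $i\in A$, with release date $a_e$, start time $S_e$ and processing time $p_e$. Put $D_e=\min\{R_r(a_e),d_i\}$ and
$$\varphi_e(t)=\frac{\big(D_e-\theta-(t-a_e)\big)^+}{d_i}\quad\text{for }S_e<t<S_e+p_e-\theta,$$
and $\varphi_e(t)=0$ otherwise. We claim that at all times
$$\sum_e\varphi_e(t)\ \le\ \sum_{q>r+h}\mathbf 1\{R_q(t)>\theta\}+h\min\Big\{1,\frac{R_r(t)}d\Big\}. \tag{6}$$

Suppose that $N\ge1$ jobs have $\varphi_e(t)>0$. Each of them is in process with remaining time greater than $\theta$. Let $e_0$ be the one released first. There are $r$ jobs that were started before $a_{e_0}$ and have remaining time at least $D_{e_0}-(t-a_{e_0})>\theta$ at time $t$. They are distinct from the $N$ jobs, none of which was released before $a_{e_0}$. Hence $R_{r+N}(t)>\theta$, and the sum on the right of (6) is at least $(N-h)^+$.

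Moreover, each of the $N$ jobs has $R_r(t)\ge D_e-(t-a_e)$, so that $\varphi_e(t)\le\min\{1,R_r(t)/d\}$. We use this bound for up to $h$ of the jobs and the bound $1$ for the others. This proves (6).

Next, write $W_e=S_e-a_e$ and $p_e'=(p_e-\theta)^+$. Dropping the positive part in $\varphi_e$ gives
$$d_i\int\varphi_e(t)\,dt\ \ge\ p_e'\,(D_e-\theta-W_e)-\tfrac12p_e^2 .$$
Since the policy is non-anticipative, $p_e$ is independent of $(a_e,D_e,W_e)$. This is the observation behind Theorem 3.1 of Möhring et al. [1999]. Because $i\ge j$, we have $\theta\le\delta s_i$, and so $(1-\delta)s_i\le E[p_e']\le s_i$. Given $(a_e,D_e,W_e)$, the right-hand side therefore has expectation at least
$$s_i\Big((1-\delta)D_e-W_e-\delta s_i-\tfrac{1+\Delta}2s_i\Big)\ \ge\ s_i\big((1-\delta)D_e-(1+\Delta)(W_e+s_i)\big).$$

Now sum over the jobs released in $[0,H]$. Their functions $\varphi_e$ vanish after time $H+\max_id_i$. Applying (1) to $D_e$ and integrating (6), we obtain
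$$\sum_{q>r+h}\big\langle\mathbf 1\{R_q>\theta\}\big\rangle_H+h\Big\langle\min\Big\{1,\frac{R_r}d\Big\}\Big\rangle_H\ \ge\ \sum_{i\in A}\rho_i\Big((1-\delta)\Big\langle\min\Big\{1,\frac{R_r}{d_i}\Big\}\Big\rangle_H-\frac{(1+\Delta)F_i}{d_i}\Big)-o(1).$$
The choice $d=\delta s_k$ and $d_i=\delta s_{l_i}$ gives (5). The choice $r=h=0$, $A=\{j,\dots,n\}$ and $d_i=d$ gives (4) when $d\to\infty$. □

Our relaxation is
$$Z^{LP}=\min\Big\{\sum_jw_j\lambda_jF_j\ \Big|\ (2)\text{–}(5)\Big\}. \tag{7}$$
By Theorem 3.1 it is feasible and $Z^{LP}\le Z^{OPT}$. The appendix shows that it can be solved in polynomial time.

## 4. PERFORMANCE GUARANTEES FOR LP-BASED OVERFLOW POLICIES

An *overflow policy* is specified by a capacity $\kappa>0$ and by thresholds $k_{ir}\in\{i+1,\dots,n+1\}$, one for each class $i$ and machine $r$. Let $c_r(t)$ be the class in process on machine $r$ just before time $t$, with $c_r(t)=0$ if the machine is idle. We say that class $i$ *refuses* machine $r$ at time $t$ if $c_r(t)\ge k_{ir}$.

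*Assignment.* At time $t$, offer the loads $\rho_1,\dots,\rho_n$ to the machines $1,\dots,m$ in turn. Machine $r$ considers the remaining load of the classes that do not refuse it. It takes this load in the order $n,n-1,\dots,1$, splitting a class if necessary, until it holds $\kappa$ units or none is left. Let $a_{ir}(t)$ be the amount it takes from class $i$. A job of class $i$ released at time $t$ is sent to machine $r$ with probability $a_{ir}(t)/\rho_i$. With the remaining probability the job is *lost*. We shall see that this never happens with our thresholds.

*Sequencing.* A job of class $i$ sent to machine $r$ at time $t$ receives the *rank* $\max\{i,c_r(t)\}$. Whenever a machine is free and jobs have been sent to it, it starts one of least rank.

The ranks ensure that the backlog left behind by a long job does not stand in the way of short jobs released later. The first lemma makes this precise. Its proof adapts the classical quadratic argument for the workload of an M/G/1 queue.

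**LEMMA 4.1.** *Consider an overflow policy on machines of speed $\sigma$ that loses no job, and suppose that $u=\min\{\kappa,\rho\}/\sigma<1$. For every $H$, the expected total flow time of the class $i$ jobs released in $[0,H]$, divided by $\lambda_iH$, is at most*
$$\frac{s_i}{\sigma(1-u)}+\frac{1+\Delta}{2\sigma^2(1-u)^2}\sum_{r=1}^m\ \sum_{k<k_{ir}}s_k\langle a_{kr}\rangle_H . \tag{8}$$

PROOF. Fix $i$ and $r$, and let $K=k_{ir}-1\ge i$. Let $V_r(t)$ be the time that machine $r$ needs for its waiting jobs of rank at most $K$, plus the remaining time of the job in process if that job has class at most $K$.

While a job of class greater than $K$ is in process, $V_r=0$. Indeed, no job of rank at most $K$ was waiting when it started, and all jobs sent since then have rank greater than $K$. So $V_r$ decreases at rate 1 whenever it is positive.

Each job of class at most $K$ sent to machine $r$ causes one upward jump of $V_r$, by its own duration. If its rank is at most $K$, the jump occurs at its release. Otherwise it occurs at its start, and then $V_r$ is zero just before the jump. In every state, jumps of the first kind add expected work at a rate of at most $u$.

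Summing over the jumps in $[0,H]$, with times $t$ and sizes $b$, we have
$$0\le V_r(H)^2=\sum\big(2V_r(t-)\,b+b^2\big)-2\int_0^HV_r(t)\,dt .$$
All terms have finite expectation, since $V_r$ is bounded by the total work released. Jobs of class $k$ are sent to machine $r$ at rate $a_{kr}(t)/s_k$. Taking expectations therefore yields
$$2(1-u)\langle V_r\rangle_H\ \le\ \frac{1+\Delta}{\sigma^2}\sum_{k\le K}s_k\langle a_{kr}\rangle_H . \tag{9}$$

A job of class $i$ sent to machine $r$ at time $t$ has rank at most $K$. It is thus complete by the time $V_r$ next reaches zero. Until then only jumps of the first kind occur, so $V_r(\tau)+(1-u)\tau$ is a nonnegative supermartingale in $\tau$. By optional stopping, the conditional expected flow time of the job is at most $(V_r(t-)+s_i/\sigma)/(1-u)$. We bound $V_r(t-)$ by $\sum_qV_q(t-)$ and apply (1) and (9). □

Now let $(F,x,y)$ satisfy (2)–(5). The *LP-based overflow policy* has
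$$\kappa=\frac1{1-2\delta},\qquad k_{ir}=\min\big\{k\ \big|\ \delta^2s_ky_{rk}\ge(1+\Delta)F_i\big\}, \tag{10}$$
with $k_{ir}=n+1$ if there is no such $k$. By (2) we have $k_{ir}>i$.

By (3), $s_ky_{rk}$ is nondecreasing in $k$. Hence the bracket in (5) is at least $(1-2\delta)y_{r,l_i}$ whenever $l_i\ge k_{ir}$. It follows that
$$\sum_{i\in A}\rho_i\,y_{r,l_i}-\kappa h\,y_{rk}\ \le\ \kappa X_{r+h+1,\,j}\qquad\text{if } l_i\ge\max\{k,k_{ir}\}\text{ for all }i\in A. \tag{11}$$

Let $\ell_{rj}(t)$ be the load of the classes $i\ge j$ that is not taken by machines $1,\dots,r-1$. The next lemma shows that long jobs reach machine $r$ only about as often as the LP solution has $r$ machines blocked.

**LEMMA 4.2.** *Run the LP-based overflow policy at speed $\sigma\ge1$, and suppose that $\sigma\ge\kappa$ or $\rho\le\kappa$. Then for all $H$, all $j$ and $r=1,\dots,m+1$,*
$$\big\langle\min\{\kappa,\ell_{rj}\}\big\rangle_H\ \le\ g_rX_{rj},\qquad\text{where } g_r=\kappa\,4^{r-1}. \tag{12}$$
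*In particular, almost surely no job is lost.*

PROOF. Fix $H$. We assume (12) for $r\le q$ and all classes, and prove it for $r=q+1$ and a given class $j$. Machine $r$ takes at most $\min\{\kappa,\ell_{rk}\}$ from the classes $i\ge k$, and it cannot do more work than has been sent to it. For $r\le q$ this gives
$$\big\langle\mathbf 1\{c_r\ge k\}\big\rangle_H\ \le\ \frac1\sigma\sum_{i\ge k}\langle a_{ir}\rangle_H\ \le\ \frac{g_r}\sigma X_{rk}. \tag{13}$$

Put $B=\sum_{i\ge j}\rho_i$ and
$$U_r(k)=\sum_{i\ge j:\ k_{ir}\le k}\rho_i .$$
Then $U_r(c_r)$ is the total load of the classes $i\ge j$ that refuse machine $r$. Since larger classes are taken first, machine $r$ either takes $\kappa$ units from the classes $i\ge j$ or leaves only those among them that refuse it. Thus $\ell_{r+1,j}\le\max\{\ell_{rj}-\kappa,\,U_r(c_r)\}$. Starting from $\ell_{1j}=B$, we find
$$\ell_{q+1,j}\ \le\ \max\Big\{B-\kappa q,\ \max_{1\le r\le q}\big(U_r(c_r)-\kappa(q-r)\big)\Big\}.$$
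With $\psi_r(k)=\min\{\kappa,(U_r(k)-\kappa(q-r))^+\}$, this implies
$$\min\{\kappa,\ell_{q+1,j}\}\ \le\ (B-\kappa q)^++\sum_{r=1}^q\psi_r(c_r). \tag{14}$$
By (2) and (4), $X_{q+1,j}\ge B/\kappa-q$. So the first term in (14) is at most $\kappa X_{q+1,j}$.

Now fix $r\le q$, and let $h=q-r$ and $\pi_k=\psi_r(k)-\psi_r(k-1)$. The numbers $\pi_k$ are nonnegative and sum to at most $\kappa$. Since $k_{ir}>i$, we have $\psi_r(k)=0$ for $k\le j$.

For $k>j$, (2) and (3) give $x_{rk}\le y_{rk}$, and hence
$$X_{rk}\ \le\ (h+1)x_{rk}+X_{q+1,k}\ \le\ (h+1)y_{rk}+X_{q+1,j}.$$
Together with (13), this shows that
$$\langle\psi_r(c_r)\rangle_H=\sum_k\pi_k\big\langle\mathbf 1\{c_r\ge k\}\big\rangle_H\ \le\ \frac{g_r}\sigma\Big((h+1)\sum_k\pi_ky_{rk}+\kappa X_{q+1,j}\Big).$$

If $\psi_r$ is not identically zero, let $k^*$ be the least $k$ with $U_r(k)>\kappa h$. Let $A=\{i\ge j\mid k_{ir}\le n\}$ and $l_i=\max\{k^*,k_{ir}\}$. We have $\pi_k=0$ for $k<k^*$, $\pi_{k^*}\le U_r(k^*)-\kappa h$, and $\pi_k\le U_r(k)-U_r(k-1)$ for $k>k^*$. Therefore, by (11),
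$$\sum_k\pi_ky_{rk}\ \le\ \sum_{i\in A}\rho_i\,y_{r,l_i}-\kappa h\,y_{rk^*}\ \le\ \kappa X_{q+1,j}.$$
We conclude that
$$\langle\psi_r(c_r)\rangle_H\ \le\ \frac\kappa\sigma\,(h+2)\,g_r\,X_{q+1,j}. \tag{15}$$

Suppose that $\sigma\ge\kappa$. Then (14) and (15) bound the left side of (12) by
$$\kappa\Big(1+\sum_{h=0}^{q-1}(h+2)4^{q-1-h}\Big)X_{q+1,j}.$$
The factor in brackets is $1$ for $q=0$ and $3$ for $q=1$. For $q\ge2$ it is at most $1+\frac79\,4^q\le4^q$. This proves (12).

Suppose instead that $\rho\le\kappa$. The case $q=0$ is as before. For $q\ge1$, only the term $r=q$ of (14) can be nonzero, and (12) follows from (15) because $2\kappa\le4$.

Finally, $X_{m+1,1}=0$ gives $\langle\min\{\kappa,\ell_{m+1,1}\}\rangle_H=0$ for every $H$. By (1), the expected number of lost jobs is zero. □

We now combine the two lemmas. Fix $i$ and $r$, and let $K=k_{ir}-1$. Using in turn (13), the bound $X_{rk}\le mx_{rk}$, (3) and (10), we get
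$$\sum_{k\le K}s_k\langle a_{kr}\rangle_H\ \le\ g_r\sum_{k\le K}(s_k-s_{k-1})X_{rk}\ \le\ g_rm\,s_Ky_{rK}\ \le\ \frac{g_rm(1+\Delta)}{\delta^2}F_i .$$
Since $\sum_{r\le m}g_r\le\kappa4^m/3$, the LP-based overflow policy $\Pi$ satisfies
$$F_i^\Pi\ \le\ \Big(\frac1{\sigma(1-u)}+\frac{\kappa\,m4^m(1+\Delta)^2}{6\,\sigma^2\delta^2(1-u)^2}\Big)F_i\qquad\text{for all } i, \tag{16}$$
whenever the hypotheses of both lemmas hold.

### 4.1 Slightly faster machines

**THEOREM 4.1.** *Let $0<\varepsilon\le1$ and $\delta=\varepsilon/8$, and let $(F,x,y)$ satisfy (2)–(5). On $m$ machines of speed $1+\varepsilon$, the LP-based overflow policy $\Pi$ satisfies*
$$F_i^\Pi\le\alpha F_i\quad\text{for all } i,\qquad\text{where }\ \alpha=\frac{100\,m4^m(1+\Delta)^2}{\varepsilon^4}.$$
*In particular, an optimum solution of (7) yields in polynomial time a policy for these machines with $Z^\Pi\le\alpha Z^{OPT}$.*

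PROOF. We have $\kappa=1/(1-\varepsilon/4)\le1+\varepsilon/3<\sigma$, and so $1-u\ge\varepsilon/3$. The factor in (16) is therefore at most $3/\varepsilon+96\,m4^m(1+\Delta)^2/\varepsilon^4\le\alpha$. □

Theorems 3.1 and 4.1 also answer a question of feasibility. Suppose that a target $F_i$ is prescribed for the mean flow time of each class, and solve (2)–(5) with $F$ fixed. If there is no solution, then no policy meets the targets at unit speed. If there is one, it gives a policy that meets all targets within a factor $\alpha$ at speed $1+\varepsilon$.

The factor $\alpha$ is exponential in $m$. For large $m$, however, the extra speed frees enough machines to separate the jobs by size. This gives a guarantee for all $m$ that grows more slowly than any power of $P$.

**COROLLARY 4.1.** *For every $m$ and $0<\varepsilon\le1$, one can compute in polynomial time a policy for $m$ machines of speed $1+\varepsilon$ with cost at most*
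$$(1+\Delta)^2\varepsilon^{-4}\,2^{O(1+\sqrt{(\log P)/\varepsilon})}\,Z^{OPT}.$$

PROOF. Let $\delta=\varepsilon/8$ and $G=\max\{1,\lfloor2\delta m\rfloor\}$, so that $G\ge\delta m$. Divide the classes into $G$ groups within which the means differ by a factor of at most $P^{1/G}$. Give $\lceil\rho'/\kappa\rceil$ machines to a group of load $\rho'$. Since $\rho/\kappa<(1-2\delta)m$, this uses at most $m$ machines.

Route each job to a random machine of its group, and process jobs in order of release. By the Pollaczek–Khinchine formula, class $i$ has mean flow time $O((1+\Delta)P^{1/G}s_i/\varepsilon)$. Use this policy or that of Theorem 4.1, whichever has the better bound. The claim follows because $\min\{m,(\log P)/(\delta m)\}\le\sqrt{(\log P)/\delta}$. □

### 4.2 Additional machines of unit speed

With $O(m)$ additional machines, the factor $4^m$ can be removed altogether. We place a group of machines without a queue in front of the overflow policy. This group is full with exponentially small probability. The only obstacle is that it may tend to be full precisely when the overflow policy is congested, and fictitious jobs remove this correlation.

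**THEOREM 4.2.** *Let $0<\eta\le1$ and $\delta=1/8$, and let $(F,x,y)$ satisfy (2)–(5). Suppose that the processing time distributions can be sampled. Then there is a policy $\Pi$ for*
$$6m+b\ \text{ machines of unit speed},\qquad b=\big\lceil\log_2\big(9(1+\Delta)/\sqrt\eta\big)\big\rceil,$$
*such that $F_i^\Pi\le s_i+\eta F_i$ for all $i$. In particular, an optimum solution of (7) yields in polynomial time a policy for these machines with $Z^\Pi\le(1+\eta)Z^{OPT}$.*

PROOF. We first describe a *reserve* of $2m$ machines, arranged in two groups of $m$. Each job offered to the reserve goes to a random group, and each group runs the LP-based overflow policy. If the reserve is fed by Poisson processes of rates $\lambda_i$, each group sees rates $\lambda_i/2$. This is the system of Theorem 4.1 for $\varepsilon=1$, with time stretched by a factor 2. Hence class $i$ has mean flow time at most $200\,m4^m(1+\Delta)^2F_i$ in the reserve.

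The other $4m+b$ machines form the *front*. A job that finds a front machine idle at its release starts there at once. Any other job goes to the reserve. While some front machine is idle, the policy feeds the reserve with fictitious jobs at the rates $\lambda_i$. A fictitious job occupies its machine for a sampled processing time.

The resulting system has the following equivalent description. Let $\mathcal A$ and $\mathcal B$ be independent copies of the Poisson input, including processing times. Feed the front with $\mathcal A$, discarding the jobs that find it full, and feed the reserve with all of $\mathcal B$. Call a job *real* if it belongs to $\mathcal A$ and finds the front not full, or belongs to $\mathcal B$ and finds the front full.

The switch between $\mathcal A$ and $\mathcal B$ is predictable. The real jobs and the remaining jobs therefore have constant intensities and no common points. By Watanabe's characterization [Brémaud 1981], they form two independent copies of the Poisson input. The fictitious jobs are the points of the second copy that occur while the front is not full, as the policy prescribes.

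In this description the front depends only on $\mathcal A$, and the reserve only on $\mathcal B$ and its own random choices. The two are independent. At any time, the number of busy front machines is at most the number of jobs in an infinite-server queue fed by $\mathcal A$. That number is a Poisson variable $N$ of mean at most $m$. So the front is full with probability at most
$$\frac{E[4^N]}{4^{4m+b}}\ \le\ \Big(\frac{e^3}{256}\Big)^m4^{-b}\ \le\ 12^{-m}4^{-b}.$$

The jobs processed in the front contribute at most $s_i$ to $F_i^\Pi$. By independence, the real jobs in the reserve contribute at most
$$12^{-m}4^{-b}\cdot200\,m4^m(1+\Delta)^2F_i\ \le\ 67\cdot4^{-b}(1+\Delta)^2F_i\ \le\ \eta F_i .$$
The last statement of the theorem follows from $s_i\le F_i$. □

The number of machines in Theorem 4.2 depends neither on $n$ nor on $P$.

### 4.3 Guarantees without extra resources

If the total load fits on one machine, the capacity $\kappa$ is never reached and no extra speed is needed.

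**COROLLARY 4.2.** *Let $\rho<1$ and $\delta=1/8$. On $m$ machines of unit speed, the overflow policy obtained from an optimum solution of (7) has cost at most $15\,m4^m(1+\Delta)^2(1-\rho)^{-2}Z^{OPT}$.*

PROOF. Use (16) with $\sigma=1$, $\kappa=4/3$ and $u=\rho$. □

At higher loads, the extra speed matters only where the optimum changes steeply with the release rates. Such places are rare.

**COROLLARY 4.3.** *Let $\rho\le(1-\zeta)m$ with $\zeta>0$, let $Q=2+(1+\Delta)P/\zeta$, and let $0<\beta\le1$. Consider the instances with release rates $\gamma\lambda_j$, where $0<\gamma\le1$. For all $\gamma$ outside a set of measure at most $\beta$, an LP-based overflow policy on $m$ machines of unit speed has performance guarantee*
$$O\big(m4^m(1+\Delta)^2(\beta^{-1}\log Q)^4\big).$$

PROOF. Let $\varepsilon=\beta/(1+\lceil\log_2Q\rceil)$ and $\delta=\varepsilon/8$. We keep the objective coefficients $w_j\lambda_j$ fixed, which does not affect any ratio. Let $z(\gamma)$ be the value of (7) for the rates $\gamma\lambda_j$. We may assume that not all weights are zero.

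The function $z$ is nondecreasing, because only positive terms on the right of (5) matter. Uniform random routing and the Pollaczek–Khinchine formula give $z(1)\le Q\sum_jw_j\lambda_js_j\le Q\,z(\gamma)$ for all $\gamma$. By telescoping,
$$\int_0^{1/(1+\varepsilon)}\log_2\frac{z((1+\varepsilon)\gamma)}{z(\gamma)}\,\frac{d\gamma}\gamma\ \le\ \varepsilon\log_2Q .$$
Outside a set of measure at most $\varepsilon(1+\log_2Q)\le\beta$, we therefore have $(1+\varepsilon)\gamma\le1$ and $z((1+\varepsilon)\gamma)\le2z(\gamma)$.

For such $\gamma$, apply Theorem 4.1 to the rates $(1+\varepsilon)\gamma\lambda_j$ and stretch time by $1+\varepsilon$. The result is a policy for unit speed and rates $\gamma\lambda_j$. Its cost is at most $(1+\varepsilon)\,\alpha\,z((1+\varepsilon)\gamma)\le4\alpha\,z(\gamma)$. □

### 4.4 Overflow policies compared with priority rules and static routing

Extra resources alone do not account for Theorems 4.1 and 4.2. In the following two examples, fix any number $M$ of machines and any speed $\sigma\ge1$. We compare with the optimum on two machines of unit speed, and let $\gamma\to0$. Processing times are deterministic, and $\rho<1$.

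The first example applies to every work conserving policy. This includes all ordinary priority policies, and in particular WSEPT, known in queueing as the $c\mu$ rule.

**EXAMPLE 4.1.** *There are short jobs with $s_1=\gamma$, $\lambda_1=1$ and $w_1=1/\gamma$, and long jobs with $s_2=1$, $\lambda_2=1/2$ and $w_2=1$.*

Giving one machine to each class shows that $Z^{OPT}=O(1)$. Now consider a work conserving policy on $M$ machines of speed $\sigma$. At any time $t\ge1/\sigma$, with a probability $c>0$ that does not depend on $\gamma$, at least $M$ long jobs were released in the last $1/\sigma$ time units. In that case all machines are busy.

A short job is in process for at most a fraction $\gamma$ of the time. A long job is within $c$ time units of completion for at most a fraction $c/2$ of the time. So for $\gamma\le c/4$, all machines are blocked for another $c$ time units during at least a fraction $c/4$ of the time. By (1), the cost is at least $c^2/(4\gamma)$. □

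The second example applies to *static routing*, where each job is sent to a machine drawn independently from a distribution that depends only on its class. This includes every partition of the sizes among the machines. The sequencing on each machine may be arbitrary.

**EXAMPLE 4.2.** *Let $n=M+1$, $s_1=1$ and $\rho_1=\gamma$. For $k\ge2$, let $s_k=s_{k-1}^2/\gamma^2$ and $\rho_k=\gamma/s_{k-1}$. Choose the weights so that the cost is $\sum_kF_k/s_k$.*

Under static routing, there are two classes $i<k$ that each send at least a fraction $1/M$ of their jobs to the same machine. Suppose that the cost is finite. Then this machine holds a job of class $k$ with remaining time above $s_k/(2\sigma)$ for at least a fraction $\rho_k/(2M\sigma)$ of the time. Since $\rho_ks_k=s_{k-1}/\gamma$, we get $F_i/s_i\ge1/(4M^2\sigma^2\gamma)$.

On two machines of unit speed, use the overflow policy with $\kappa=1$, $k_{i1}=i+1$ and $k_{i2}=n+1$. For $n\gamma\le1/2$ it loses no job. A job reaches machine 2 only when a larger class is in process on machine 1, so
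$$s_k\langle a_{k2}\rangle_H\ \le\ s_k\rho_k\sum_{l>k}\rho_l\ \le\ n\gamma\rho_k .$$
Lemma 4.1 now gives $F_i\le4s_i$ for all $i$. Thus $Z^{OPT}\le4n$, while the cost of static routing tends to infinity. □

A bounded guarantee therefore requires both deliberate idling and routing that depends on the state. Overflow policies do both, with thresholds read from a primal LP solution.

## 5. CONCLUDING REMARKS

The polyhedral method of Möhring et al. [1999] extends from completion times to non-preemptive flow times under Poisson releases, given a little extra speed for fixed $m$, or extra machines for any $m$. The main change is that the relaxation records how often machines are blocked on each time scale.

Two questions remain open. The first is whether the factor $4^m$ in Theorem 4.1 can be avoided without adding machines. It comes from replacing a maximum by a sum in (14) and from the factor $h+2$ in (15). The second is whether a constant guarantee is possible at every load with no extra resources. That would need further inequalities, since the value of (7) stays bounded as $\rho$ approaches $m$ with the means and weights fixed.

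## APPENDIX

## A. A COMPACT FORM OF LINEAR PROGRAM (7)

Introduce variables $v_{irk}\ge0$ for all classes $i,k$ and machines $r$, and replace (5) by
$$v_{irk}\ \ge\ (1-\delta)\,y_{rl}-\frac{(1+\Delta)F_i}{\delta s_l}\qquad\text{for all } l\ge k,$$
$$X_{r+h+1,\,j}+h\,y_{rk}\ \ge\ \sum_{i\ge j}\rho_i\,v_{irk}\qquad\text{for all } j \text{ and } 0\le h\le m-r .$$
When each $v_{irk}$ takes its least feasible value, the sum $\sum_{i\ge j}\rho_iv_{irk}$ equals the maximum of the right-hand side of (5) over all sets $A$ and all choices of the $l_i$. The two systems therefore admit the same triples $(F,x,y)$.

The new program has $O(mn^2)$ variables and $O(mn^3+m^2n^2)$ constraints. It can be solved in time polynomial in $m$ and the encoding length of the input and of $\delta$. Once the thresholds (10) are known, assigning a job takes $O(mn)$ arithmetic operations and one random choice.

## REFERENCES

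ATAR, R., MANDELBAUM, A., AND REIMAN, M. I. 2004. Scheduling a multi class queue with many exponential servers: Asymptotic optimality in heavy traffic. *Annals of Applied Probability 14*, 1084–1134.

BANSAL, N., CHAN, H.-L., KHANDEKAR, R., PRUHS, K., SCHIEBER, B., AND STEIN, C. 2007. Non-preemptive min-sum scheduling with resource augmentation. In *Proceedings of FOCS 2007*.

BRÉMAUD, P. 1981. *Point Processes and Queues: Martingale Dynamics*. Springer, New York.

FEDERGRUEN, A. AND GROENEVELT, H. 1988. M/G/c queueing systems with multiple customer classes: Characterization and control of achievable performance under nonpreemptive priority rules. *Management Science 34*, 1121–1138.

GLAZEBROOK, K. D. AND NIÑO-MORA, J. 2001. Parallel scheduling of multiclass M/M/m queues: Approximate and heavy-traffic optimization of achievable performance. *Operations Research 49*, 609–623.

HARCHOL-BALTER, M., SCHELLER-WOLF, A., AND YOUNG, A. R. 2009. Surprising results on task assignment in server farms with high-variability workloads. In *Proceedings of SIGMETRICS 2009*.

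HWANG, J. 2026. A QPTAS for stochastic scheduling of Bernoulli jobs. arXiv:2610.11481.

IM, S., LI, S., MOSELEY, B., AND TORNG, E. 2015. A dynamic programming framework for non-preemptive scheduling problems on multiple machines. In *Proceedings of SODA 2015*.

IM, S., MOSELEY, B., AND PRUHS, K. 2015. Stochastic scheduling of heavy-tailed jobs. In *Proceedings of STACS 2015*.

JÄGER, S. AND SKUTELLA, M. 2018. Generalizing the Kawaguchi-Kyan bound to stochastic parallel machine scheduling. In *Proceedings of STACS 2018*. arXiv:1801.01105.

KALYANASUNDARAM, B. AND PRUHS, K. 2000. Speed is as powerful as clairvoyance. *Journal of the ACM 47*, 617–643.

KELLERER, H., TAUTENHAHN, T., AND WOEGINGER, G. J. 1999. Approximability and nonapproximability results for minimizing total flow time on a single machine. *SIAM Journal on Computing 28*, 1155–1166.

LEONARDI, S. AND RAZ, D. 2007. Approximating total flow time on parallel machines. *Journal of Computer and System Sciences 73*, 875–891.

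LUCARELLI, G., THANG, N. K., SRIVASTAV, A., AND TRYSTRAM, D. 2016. Online non-preemptive scheduling in a resource augmentation model based on duality. In *Proceedings of ESA 2016*.

MÖHRING, R. H., SCHULZ, A. S., AND UETZ, M. 1999. Approximation in stochastic scheduling: The power of LP-based priority policies. *Journal of the ACM 46*, 924–942.

PHILLIPS, C. A., STEIN, C., TORNG, E., AND WEIN, J. 2002. Optimal time-critical scheduling via resource augmentation. *Algorithmica 32*, 163–200.

SCHAACK, C. AND LARSON, R. C. 1986. An N-server cutoff priority queue. *Operations Research 34*, 257–266.

SCULLY, Z., GROSOF, I., AND HARCHOL-BALTER, M. 2020. The Gittins policy is nearly optimal in the M/G/k under extremely general conditions. *Proceedings of the ACM on Measurement and Analysis of Computing Systems 4*, 3.

VON ASPERN, M., SCHULZ, A. S., AND VAIRO, E. 2026. Via a new LP relaxation: Stronger performance guarantees for WSEPT, and an LP-based proof of Kawaguchi & Kyan. arXiv:2611.30731.

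WOLFF, R. W. 1982. Poisson arrivals see time averages. *Operations Research 30*, 223–231.
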